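# Sequential Compressed Sensing with Few Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact support recovery of a $k$-sparse vector in $\mathbb R^n$ from sequentially designed measurements in Gaussian noise, when all sensing vectors must lie in a $d$-dimensional subspace chosen before sensing begins. For $d$ at least a constant times $k\log n$, the best randomized choice of subspace requires a signal-to-noise ratio (SNR) of order $\log 2k+(k/d)\log^2 n$. Hence order $k\log^2 n/\log 2k$ dimensions are necessary and sufficient for the full benefit of adaptivity. For a uniformly random subspace, with $k\to\infty$ and $k\log n\ll d\le n^{1-\eta}$ for fixed $\eta>0$, recovery under a strict energy budget has a sharp threshold at SNR $(\sqrt{2\log(n/d)}+\sqrt{2\log k})^2$. Both limits are attained with $O(k\log n)$ measurements, for arbitrary signs and dynamic range. The lower bounds allow any number of measurements and rounds.**

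***Index Terms*—Adaptive sensing, constrained sensing, support recovery, sharp thresholds**

## I. Introduction

Let $\mathcal X$ be the set of vectors in $\mathbb R^n$ with at most $k$ non-zero entries, each of magnitude at least $\mu$. We wish to find the support $\mathcal S$ of $x\in\mathcal X$ from
$$y_t=\langle a_t,x\rangle+w_t,\qquad t=1,\dots,m,$$
where the $w_t$ are independent $N(0,\sigma^2)$ variables. The rows $a_t$ of the sensing matrix $A$ may depend on earlier observations and on internal randomness. They obey the energy budget
$$\mathbb E\|A\|_F^2\le M. \tag{1}$$
We call the budget *strict* if $\|A\|_F^2\le M$ always holds. The SNR is $\rho=M\mu^2/(n\sigma^2)$.

Non-adaptive designs need $\rho$ of order $\log n$ [8]. Haupt, Baraniuk, Castro and Nowak [1] showed that a sequential design succeeds with $\rho$ of order $\log k+\log\log\log n$. Later work identified $\log k$ as the right order [3], [5].

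These results assume that the sensor can form any row, and in particular that it can mask any set of coordinates. Many sensors have far fewer controls than unknowns. An array with $d$ elements, or a modulator with $d$ pixels behind fixed optics, can only form linear combinations of $d$ fixed patterns.

We therefore define a *$d$-channel procedure* as one that first selects a subspace $V\subset\mathbb R^n$ of dimension at most $d$, possibly at random but independently of $x$, and then designs its rows sequentially within $V$. A non-adaptive design with $m$ rows uses at most $m$ channels, so classical compressed sensing needs only $O(k\log n)$ of them.

This paper determines how many channels the sequential gain requires. With well-chosen channels, a logarithmic factor more than in classical compressed sensing is enough. With generic channels, even $n^{0.99}$ of them give only a constant-factor gain.

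## II. Main Results

The first theorem concerns the best choice of $V$. As in [1], guarantees hold for each fixed signal, with probability taken over the noise and the random design.

**Theorem 1.** *Fix $\varepsilon>0$ and $\delta\in(0,1/2)$. There is a constant $C=C(\varepsilon,\delta)$ such that the following hold whenever $n\ge2$, $k\ge1$ and $Ck\log n\le d\le n$.*

*(a) If*
$$\rho\ge(2+\varepsilon)\log k+C\Big(1+\frac{k\log^2 n}{d}\Big),$$
*then Algorithm 1 recovers the support of each $x\in\mathcal X$ with probability at least $1-\delta$. It uses at most $d$ channels and $Ck\log n$ measurements, and it meets the strict budget.*

*(b) Any $d$-channel procedure that satisfies (1) and succeeds with probability at least $1-\delta$ for each $x\in\mathcal X$ has*
$$\rho\ge\max\left\{2(1-\delta)\Big(1-\frac kn\Big)\log\frac{(1-\delta)k}{\delta},\ \ \frac{\big((1-\delta)k\log(n/k)-\log2\big)^2}{kd}\right\}.$$

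Since $(k/d)\log^2k\le\log k$ in this range, the two parts match, and the optimal SNR is
$$\Theta\Big(\log 2k+\frac{k\log^2n}{d}\Big). \tag{2}$$
The gain over non-adaptive sensing is thus proportional to $d/(k\log n)$ until it saturates at $\log n/\log 2k$. If $k\to\infty$ and $d\gg k\log^2n/\log k$, even the leading constant $2$ of an unconstrained sensor is attained.

The second theorem concerns a generic $V$, namely the row space of a $d\times n$ matrix $G$ with independent $N(0,1)$ entries. The procedure knows $G$. Put
$$\rho^*=\Big(\sqrt{2\log(n/d)}+\sqrt{2\log k}\Big)^2. \tag{3}$$

**Theorem 2.** *Fix $\varepsilon,\eta\in(0,1)$. Let $n\to\infty$ with $k\to\infty$, $d/(k\log n)\to\infty$ and $d\le n^{1-\eta}$. Require all rows to lie in the row space of $G$, and impose the strict budget.*

*(a) If $\rho\ge(1+\varepsilon)\rho^*$, a two-round procedure with $O(k\log n)$ measurements succeeds with probability tending to one, uniformly in $x\in\mathcal X$.*

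*(b) If $\rho\le(1-\varepsilon)\rho^*$, and $x$ equals $\mu$ on a uniformly random set of size $k$ and zero elsewhere, then the success probability tends to zero, uniformly over all procedures.*

For comparison, direct non-adaptive sensing has threshold $(\sqrt{2\log n}+\sqrt{2\log k})^2$ [9]. So unlimited adaptivity through generic channels replaces $n$ by $n/d$ and achieves nothing more.

Under the average budget (1), the best worst-case success probability is $\min\{1,\rho/\rho^*\}+o(1)$. The upper bound follows from (b) and Markov's inequality. The lower bound follows by running the procedure of (a) with a suitable probability.

Theorem 2 also describes unconstrained sensing of a signal $Gx\in\mathbb R^d$ that is sparse in a random dictionary of redundancy $n/d$.

## III. Few-Channel Sequential Sensing Algorithm

Algorithm 1 keeps the two-stage form of [1]. Sign tests discard half of the empty candidates at each step, an idea from distilled sensing [2], and a costlier stage examines what remains. Here the candidates are buckets of coordinates fixed in advance. Hashing into buckets and placing a code in each is standard in sketching [10].

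The closest earlier results allow arbitrary rows. Malloy and Nowak [3] recover non-negative signals with $\rho=20\log(8k/\delta)$ and $O(k\log n)$ measurements. Coordinate-wise sequential tests reach the constant $2$ for very sparse signals [6]. Lower bounds for adaptive designs appear in [4], [5], and the first bound in Theorem 1(b) is a version of the bound in [5] for the probability of exact recovery.

Constrained adaptive sensing was studied by Davenport, Massimino, Needell and Woolf [7]. They select rows from a finite ensemble, such as the Fourier basis, and bound the mean squared error. We are not aware of earlier work giving (2) or (3).

### A. Structured Random Channels

Assign each coordinate independently and uniformly to one of $B$ buckets. Independently, draw matrices $F\in\mathbb R^{r_0\times n}$ and $H\in\mathbb R^{r\times n}$ of independent random signs, and a standard Gaussian matrix $\Gamma\in\mathbb R^{r\times n}$. A subscript $b$ means that the columns, or entries, outside bucket $b$ are set to zero.

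Let $V$ be spanned by the rows of all the $F_b$, $H_b$ and $\Gamma_b$. Then $\dim V\le B(r_0+2r)$.

From now on we rescale so that $\mu=\sigma=1$ and $M=n\rho$, and we write $L=\log n$.

**Algorithm 1: Few-Channel Sequential Sensing.**

*Parameters.* The constants $\gamma\le1/4$ and $C_0$ depend on $\varepsilon,\delta$ and are fixed in Section IV-A. Set
$$\ell=\log\frac{24k}{\delta},\qquad r_0=\Big\lceil\frac{12\ell}{\gamma^2}\Big\rceil,\qquad r=\lceil144L\rceil,\qquad \alpha=\frac{1+\gamma}{1-\gamma}\sqrt{2\ell}.$$
Let $B=2^sk$, where $s$ is the largest integer with $2^s\le\min\{d/(k(r_0+2r)),\ C_0r/\ell\}$.

*Stage 1 (Steering and refinement).* For each bucket $b$:

1. Measure $y=\alpha r_0^{-1/2}F_bx+w$ and set $a_b=F_b^Ty/\|y\|$.
2. For $j=1,\dots,s$, measure with the row $(3\sqrt j/\gamma)a_b$. Discard the bucket at the first negative observation.

*Stage 2 (Estimation).* For each retained bucket $b$, measure $y'=15H_bx+w$. Then, for $q=0,1,\dots,\lfloor r/4\rfloor$:

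1. If $q=0$, set $\hat x=0$. Otherwise measure $y=135\cdot2^q\,\Gamma_bx+w$, and let $\hat x$ be a least-squares fit among $q$-sparse vectors supported in the bucket.
2. If $\|y'-15H\hat x\|\le3\sqrt r$, accept $\hat x$, add $\{i:|\hat x_i|>1/2\}$ to $\widehat{\mathcal S}$, and move to the next bucket.

Halt if a measurement would exceed energy $M$ or the count $CkL$.

### B. Steering, Refinement and Estimation

Entries of opposite sign may cancel within a bucket, so a bucket sum cannot be trusted. The first measurement supplies a direction $a_b$ along which an occupied bucket has a large positive response. This is one step of power iteration, and a related use of adaptivity for norm estimation appears in [11]. After this step the sign tests cost only $O(n)$ energy.

A bucket holding $q$ non-zero entries would normally be given order $q\log n$ rows. Stage 2 gives every bucket $O(\log n)$ rows and compensates with energy proportional to $4^q$. Crowded buckets are rare enough that this costs only a constant factor. The least-squares fit is an exhaustive search, and we do not claim polynomial running time for Algorithm 1.

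## IV. Proofs of Main Results

The lemmas are proved in the Appendix. We use the following standard facts.

- **(F1)** For an $r\times n$ random sign matrix $H$, fixed $z$ and $t\in(0,1)$, we have $\big|\|Hz\|^2-r\|z\|^2\big|\le tr\|z\|^2$ except with probability $2e^{-rt^2/12}$ [12].
- **(F2)** $\Pr(\chi^2_\nu\ge2\nu)\le e^{-\nu/8}$, and $\Pr(\chi^2_\nu\le t\nu)\le(et)^{\nu/2}$ for $t\le1$.
- **(F3)** For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt p$ except with probability $2e^{-t^2/2}$ [13].
- **(F4)** A standard Gaussian vector is within distance $t$ of a given set of Gaussian measure at least $1/2$, except with probability $e^{-t^2/2}$ [14].
- **(F5)** There is an absolute constant $c_0$ with the following property. If $Z$ is $m_0\times n$ standard Gaussian and $m_0\ge c_0kL$, then with probability $1-o(1)$, $\ell_1$ minimization recovers every $k$-sparse $x$ from $m_0^{-1/2}Zx+e$, given $\|e\|\le t$, with Euclidean error at most $c_0t$ [15].

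### A. Proof of Theorem 1(a)

Taking $C$ large makes $n$ large and ensures $s\ge0$. We analyze the algorithm without its halting rule and show that the rule is rarely needed. Let $q_b$ be the number of non-zero entries in bucket $b$.

**Lemma 1.** *Given the buckets, an empty bucket survives each sign test independently with probability $1/2$. An occupied bucket is discarded with probability at most $6e^{-\ell}$.*

**Lemma 2.** *With probability $1-O(1/n)$, every bucket that reaches Stage 2 accepts at some $q\le q_b$ and contributes exactly its part of $\mathcal S$.*

Together these give $\widehat{\mathcal S}=\mathcal S$ with probability at least $1-\delta/2$. It remains to count the resources.

The steering measurements use energy exactly $\alpha^2n$.

Next consider the sign tests. The bucket of an index $i\notin\mathcal S$ is occupied with probability at most $k/B=2^{-s}$. It therefore takes part in test $j$ with probability at most $2^{2-j}$. The Stage 1 observations are independent of the $i$th column of $F$, so $(a_b)_i^2$ has conditional mean one. For $i\in\mathcal S$ we use $(a_b)_i^2\le r_0$. Since $kr_0s^2\le2Br_0\le2n$, the expected energy of the tests is at most
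$$\frac9{\gamma^2}\Big(n\sum_{j\ge1}j2^{2-j}+kr_0s^2\Big)\le\frac{90n}{\gamma^2}.$$

On the event of Lemma 2, Stage 2 spends at most
$$225r\,\mathbf 1\{b\text{ retained}\}+\tfrac43\,135^2(4^{q_b}-1)\|\Gamma e_i\|^2$$
on an index $i$ in bucket $b$, where $e_i$ is the $i$th unit vector. If $i\notin\mathcal S$, its bucket is retained with probability at most $2^{1-s}$, and $\mathbb E4^{q_b}-1\le e^{3k/B}-1\le e^32^{-s}$. If $i\in\mathcal S$, then $\mathbb E4^{q_b}\le4e^3$. As $k\le n2^{-s}$, the sum over $i$ has expectation at most
$$c_1nr2^{-s}\le2c_1n\Big(\frac{kr(r_0+2r)}d+\frac\ell{C_0}\Big)$$
for an absolute constant $c_1$.

Take $C_0=8c_1/(\gamma\delta)$. By Markov's inequality, outside a further event of probability $\delta/4$ the total energy is at most
$$n\big(\alpha^2+\gamma\ell+C'(1+kL^2/d)\big),$$
with $C'=C'(\gamma,\delta)$. This is at most $M$ once $\gamma$ is small and $C$ is large.

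Finally, on the event of Lemma 2 the number of measurements is bounded by a variable of mean at most $Br_0+(2B+ks)+3kr$. This is $O(kL)$ because $B\le C_0kr/\ell$. A last application of Markov's inequality, at level $\delta/4$, completes the proof. ∎

### B. Proof of Theorem 1(b)

Let $\mathcal X_j$ be the set of vectors with $j$ entries equal to $\pm1$ and the rest zero. Put $n'=n-k+1$, so that $|\mathcal X_{k-1}|/|\mathcal X_k|=k/(2n')$.

Fix $x\in\mathcal X_{k-1}$ with support $\mathcal S$, and let $E=\{\widehat{\mathcal S}=\mathcal S\}$. The likelihood ratio of $x\pm e_i$ against $x$ is $\exp(\pm\langle Ae_i,w\rangle-\|Ae_i\|^2/2)$. Using $\cosh\ge1$ and then Jensen's inequality twice,
$$\sum_{i\notin\mathcal S}\sum_\pm\Pr_{x\pm e_i}(E)\ge2n'\,\mathbb E_x\big[\mathbf 1_Ee^{-\|A\|_F^2/(2n')}\big]\ge2n'(1-\delta)\exp\Big(-\frac M{2n'(1-\delta)}\Big).$$
Now sum over $x$. For each signal in $\mathcal X_k$, the events that appear on the left are disjoint error events. Hence $\delta\ge k(1-\delta)\exp(-M/(2n'(1-\delta)))$, which gives the first bound.

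For the second bound, draw $x$ uniformly from $\mathcal X_k$ and condition on the internal randomness, including $V$. Then $A$ is a function of $y$, and $Ax=AP_Vx$, where $P_V$ is the orthogonal projection onto $V$.

Let $\bar p(y)$ be the density of the observations when the signal is instead $N(0,\lambda I)$. A Gaussian integral at fixed $y$ gives
$$\bar p(y)=\frac{\exp\big(-\frac12\min_z\{\|y-Az\|^2+\|z\|^2/\lambda\}\big)}{(2\pi)^{m/2}\det(I+\lambda A^TA)^{1/2}}.$$
Choosing $z=P_Vx$ yields
$$\log\frac{p(y\mid x)}{\bar p(y)}\le\frac\lambda2\|A\|_F^2+\frac{\|P_Vx\|^2}{2\lambda}.$$
The expectation of the left side bounds the conditional mutual information between $x$ and $y$. Since $\mathbb E\|P_Vx\|^2\le kd/n$, optimizing $\lambda$ shows that this information is at most $\sqrt{\rho kd}$. By Fano's inequality it is at least $(1-\delta)k\log(n/k)-\log2$. ∎

### C. Proof of Theorem 2(a)

Write each row as $a_t=G^Tu_t$. By (F3), with probability $1-o(1)$ every design satisfies
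$$\|A\|_F^2=(1+o(1))\,n\sum_t\|u_t\|^2. \tag{4}$$
Note also that $2\eta L\le\rho^*\le8L$. We use a debiased estimate with sample splitting, as in [16].

**Lemma 3.** *Fix $\gamma>0$ and let $0<\rho_1\le100L$. There are $O_\gamma(kL)$ deterministic weights $\omega_t$ with $\sum_t\omega_t^2=\rho_1+\gamma L$ and the following property. From the rows $\omega_th_t$, with $h_t$ independent standard Gaussian vectors, one can compute a proxy $\tilde x$ such that*
$$\Pr\big(\Omega\cap\{|\tilde x_i-x_i|\ge\gamma+t\}\big)\le2\exp\Big(-\frac{\rho_1t^2}{2(1+\gamma)^2}\Big)$$
*for all $i$ and $t>0$, where $\Omega$ is an event of probability $1-o(1)$.*

In the first round, apply Lemma 3 to the first rows of $G$, with $\rho_1=(1+\varepsilon/2)\rho^*$. Set
$$t_1=(1+\gamma)\sqrt{2\log(nL/d)/\rho_1},\qquad t_2=(1+\gamma)\sqrt{2\log(kL)/\rho_1}.$$
Choose $\gamma\le\varepsilon\eta/2$ so small that $t_1+t_2\le1-2\gamma$ for large $n$. Let $\mathcal I=\{i:|\tilde x_i|\ge\gamma+t_1\}$. On $\Omega$, this list misses at most $2/L$ support indices and includes at most $2d/L$ others, in expectation. With probability $1-o(1)$, therefore, $\mathcal S\subset\mathcal I$ and $|\mathcal I|\le2d/\sqrt L$.

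The last $\lceil d/2\rceil$ rows of $G$ are independent of $\mathcal I$. By (F3), their restriction to the columns in $\mathcal I$ has least singular value at least $\sqrt d/2$ with probability $1-o(1)$. So every $h\in\mathbb R^{\mathcal I}$ is the restriction of some $G^Tu$ with $\|u\|^2\le4\|h\|^2/d$.

In the second round we use this to reproduce fresh Gaussian rows on $\mathcal I$, and apply Lemma 3 with $\rho_1=100L$ and $\gamma=1/8$. With probability $1-o(1)$ all errors are below $3/8$, so thresholding magnitudes at $1/2$ recovers $\mathcal S$. The second round contributes $O(L|\mathcal I|/d)=O(\sqrt L)$ to $\sum_t\|u_t\|^2$ in expectation.

By (4), the total energy is below $(1+\varepsilon)n\rho^*$ with probability $1-o(1)$. We halt if it would be exceeded. ∎

### D. Proof of Theorem 2(b)

The design may depend on $G$ and can concentrate energy on selected columns. We flag such columns and show that there are only about $d$ of them. The others receive about the average energy and behave almost orthogonally. Noise then obscures some support indices enough that they are never flagged or reported.

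**Setup.** Let $g_j$ be the columns of $G$, and write $g_{\mathcal J}=\sum_{j\in\mathcal J}g_j$.

**Lemma 4.** *Let $p=\lceil dL\rceil$. With probability $1-o(1)$, for every $j\ge1$, all disjoint $j$-element sets $\mathcal J_1,\dots,\mathcal J_p$, and all $Q\succeq0$,*
$$\bigg|\Big(\frac1{pj}\sum_{i=1}^pg_{\mathcal J_i}^TQg_{\mathcal J_i}\Big)^{1/2}-\sqrt{\operatorname{tr}Q}\,\bigg|\le2\sqrt{\operatorname{tr}Q/L}+2\sqrt{jL\|Q\|}.$$

Fix $G$ satisfying Lemma 4 and (4), and condition on the internal randomness. After decreasing $\varepsilon$, we may assume that for every sequence of observations
$$\sum_t\|u_t\|^2\le\tau:=(1-\varepsilon)\rho^*\qquad\text{and}\qquad|\widehat{\mathcal S}|\le k.$$
Regard each measurement as the increment over a unit time interval of
$$dY_t=\langle u_t,g_{\mathcal S}\rangle\,dt+dW_t,\qquad0\le t\le m,$$
where $W$ is a Brownian motion and $u_t$ is constant on each interval. For a scalar or vector process $f$, let $\|f\|_I$ be its $L^2$ norm on a time interval $I$, and let $\|f\|_*=\|f\|_{[0,m]}$.

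Let $\gamma$ be a small power of $1/2$. Below, $O(\cdot)$ hides constants depending only on $\eta$. Terms $o(\cdot)$ are taken with $\gamma$ fixed and are uniform over procedures.

**Removing heavily measured directions.** A linear predictor removes the few directions that receive much energy, while adding little noise.

**Lemma 5.** *There is a power of two $\lambda\ge\gamma^{-6}$, bounded above in terms of $\gamma$ alone, and a kernel $\phi(t,s)$, $s\le t$, determined by the design up to time $t$, with the following properties. The kernel is uniformly bounded and of uniformly bounded variation in $s$. Define*
$$K_t[X]=\int_0^t\phi(t,s)\,dX_s,\qquad v_t=u_t-\int_0^t\phi(t,s)u_s\,ds,\qquad\xi_t=K_t[W].$$
*Then $\mathbb E\|\xi\|_*^2\le\gamma^7\lambda L$, and on every path*
$$\|v\|_*^2\le\tau,\qquad\int_0^mv_tv_t^T\,dt\preceq\frac2\lambda I.$$

Put $q=\gamma^4\lambda$ and $\omega=3\sqrt{L/\lambda}$. Since $q$ is bounded, $q\le k$ for large $n$. By the Markov and Chebyshev inequalities, the event
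$$\mathcal G=\Big\{\|\xi\|_*^2\le\gamma^2qL,\ \ \Big|\int\xi\,dW\Big|\le\gamma qL\Big\}$$
has probability at least $1-\gamma-o(1)$.

**Flagging.** For non-empty sets $\mathcal J\subset\{1,\dots,n\}$ of size at most $q$, consider the inequality
$$\Big|\|\langle v,g_{\mathcal J}\rangle\|_I-\sqrt{|\mathcal J|}\,\|v\|_I\Big|\le|\mathcal J|\,\omega. \tag{5}$$
Initially no index is flagged. Whenever a set of unflagged indices reaches equality in (5), on some interval ending at the current time, flag all its members. Simultaneous cases are handled one set at a time, in a fixed order, so the sets flagged in this way are disjoint. At time $m$, also flag the members of $\widehat{\mathcal S}$.

Let $\mathcal D$ be the set of flagged indices. Let $T_j$ be the time at which $j$ is flagged, or $m$ if it never is. The $T_j$ are stopping times of $Y$. By continuity, (5) holds whenever $I$ ends no later than $\min_{j\in\mathcal J}T_j$. Define
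$$\beta_j(t)=\langle v_t,g_j\rangle\,\mathbf 1\{t\le T_j\}.$$

**Lemma 6.** *For large $n$, on every path:*

1. $|\mathcal D|\le dL^4$;
2. $\|\beta_j\|_*^2\le\tau+O(\gamma^2L)$, *and* $\int\beta_i\beta_j\,dt\le O(\gamma^2L)$ *for* $i\ne j$;
3. $\big\|\sum_{j\in\mathcal J}\beta_j\big\|_*^2\le\sum_{j\in\mathcal J}\|\beta_j\|_*^2+O(\gamma qL)$ *whenever* $|\mathcal J|=q$.

**Selecting obscured indices.** Let $R=\log(n/d)$ and $\theta=\sqrt{2\log k/\rho^*}$. By (3), $\bar\theta:=1-\theta=\sqrt{2R/\rho^*}$. The weight
$$\Lambda_j=\exp\Big(-\theta\int\beta_j\,dW-\frac{\theta^2}2\|\beta_j\|_*^2\Big)$$
is large when the noise opposes index $j$.

**Lemma 7.** *If $\gamma$ is small enough, there is a random probability vector $(\pi_j)_{j\in\mathcal S}$ with $\mathbb E\sum_j\pi_j^2=o(1)$ such that, with probability $1-O(\gamma)-o(1)$,*
$$\pi_j\le k^{-1+O(\sqrt\gamma)}\Lambda_j\qquad\text{for all }j\in\mathcal S.$$

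Draw $q$ indices independently from $\pi$. They are distinct with probability $1-o(1)$, and if recovery succeeds they all lie in $\mathcal D$. There are at most $k^q$ ordered tuples, so
$$\Pr(\widehat{\mathcal S}=\mathcal S)\le O(\gamma)+o(1)+e^{O(\sqrt\gamma qL)}\,\Xi, \tag{6}$$
where, for a uniformly random $q$-element subset $\mathcal J$ of $\mathcal S$,
$$\Xi=\mathbb E\Big[\mathbf 1_{\mathcal G}\,\mathbf 1\{\mathcal J\subset\mathcal D\}\prod_{j\in\mathcal J}\Lambda_j\Big].$$

**A reference experiment.** Condition on $\mathcal S'=\mathcal S\setminus\mathcal J$. Then $\mathcal J$ is a uniform $q$-element subset of the complement of $\mathcal S'$. Let $P$ be the conditional law of $(\mathcal J,Y)$. Let $P_0$ give $\mathcal J$ the same distribution, but generate $Y$ by
$$dY_t=\Big(K_t[Y]+\Big\langle v_t,\ g_{\mathcal S'}+\sum_{j\in\mathcal J:\,T_j<t}g_j\Big\rangle\Big)dt+dW^0_t, \tag{7}$$
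with $W^0$ an independent Brownian motion. Under $P_0$, a member of $\mathcal J$ has no effect until it is flagged.

On each unit interval, the design, the kernel and the flags raised by (5) are determined at the start. There (7) is a linear Volterra equation, so it has a unique solution for each path of $W^0$. Its drift grows at most linearly in $\sup_{s\le t}|Y_s|$, so Girsanov's theorem applies [17, Cor. 3.5.16].

Fix a path of $W^0$, and count the sets $\mathcal J$ whose own solution has $\mathcal J\subset\mathcal D$. List the members of such a set in order of flagging. Up to the time when member $i+1$ is flagged, the solution agrees with the one obtained by replacing $\mathcal J$ in (7) by its first $i$ members. Hence member $i+1$ is also flagged in that solution, which leaves at most $dL^4$ choices for it. Therefore
$$P_0(\mathcal J\subset\mathcal D)\le(dL^4)^q\Big/\binom{n-k+q}{q}\le e^{-q(R-o(L))}. \tag{8}$$

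**Change of measure.** By linearity, $\langle u_t,g_{\mathcal S}\rangle=K_t[Y]+\langle v_t,g_{\mathcal S}\rangle-\xi_t$. So the true drift exceeds the drift in (7) by $\Delta=\sum_{j\in\mathcal J}\beta_j-\xi$. Put
$$U=\|\Delta\|_*^2,\qquad N=\int\Delta\,dW,\qquad N_0=\int\Delta\,dW^0=N+U.$$
Then $dP/dP_0=e^{N+U/2}$. On $\mathcal G$, Lemma 6 gives
$$U\le\sum_{j\in\mathcal J}\|\beta_j\|_*^2+O(\gamma qL)\le\bar U:=q\tau+O(\gamma qL),$$
and consequently
$$\prod_{j\in\mathcal J}\Lambda_j\le\exp\big(-\theta N-\theta^2U/2+O(\gamma qL)\big).$$
Multiplying by $dP/dP_0$ yields
$$\Xi\le e^{O(\gamma qL)}\,\mathbb E_0\Big[e^{\bar\theta N_0-\bar\theta^2U/2}\,\mathbf 1\{U\le\bar U,\ \mathcal J\subset\mathcal D\}\Big],$$
where $\mathbb E_0$ also averages over $\mathcal S'$.

For every real $a$ we have $\mathbb E_0e^{aN_0-a^2U/2}\le1$. Hölder's inequality with exponent $1+\varepsilon$, together with (8), therefore bounds the last expectation by
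$$\exp\Big(\frac{\varepsilon\bar\theta^2\bar U}2-\frac{\varepsilon q}{1+\varepsilon}(R-o(L))\Big).$$
Since $\bar\theta^2\tau/2=(1-\varepsilon)R$, we obtain, for large $n$,
$$\Xi\le\exp\Big(-\frac{\varepsilon^3}{1+\varepsilon}qR+O(\gamma qL)\Big).$$
As $R\ge\eta L$, the last term of (6) tends to zero when $\gamma$ is small enough. The success probability is thus at most $O(\gamma)+o(1)$. Letting $\gamma\to0$ proves the claim. ∎

## Appendix

### A. Proof of Lemma 1

An empty bucket returns pure noise, which gives the first statement.

For an occupied bucket, put $z=r_0^{-1/2}F_bx$. By (F1), $\|z\|\ge1-\gamma$ except with probability $2e^{-\ell}$. The component of $y$ along $z$ is $\zeta=\alpha\|z\|+N(0,1)$. It is then at least $\zeta_0=\gamma\sqrt{2\ell}$, except with probability $e^{-\ell}$. By (F2), the orthogonal component has squared norm at most $2r_0$, except with probability $e^{-\ell}$.

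On these events, using $\zeta_0^2\le r_0$,
$$\langle a_b,x\rangle=\frac{\sqrt{r_0}\,\|z\|\,\zeta}{\|y\|}\ge\frac34\cdot\frac{\sqrt{r_0}\,\zeta_0}{\sqrt{\zeta_0^2+2r_0}}\ge\frac{\zeta_0}3.$$
Test $j$ has mean at least $\sqrt{2j\ell}$ and is negative with probability at most $e^{-j\ell}$. These probabilities sum to at most $2e^{-\ell}$. ∎

### B. Proof of Lemma 2

Let $1\le q\le r/4$. Among any $2q$ columns of $\Gamma$, the squared distance from one column to the span of the others is chi-squared with at least $r/2$ degrees of freedom. By (F2), it is below $r2^{-q}/(2e)$ with probability at most $2^{-qr/4}\le n^{-4q}$. There are at most $n^{2q}$ choices, so with probability $1-O(n^{-2})$ this never happens, for any $q$. Applying the distance bound to the largest entry of a $2q$-sparse vector $z$ gives
$$\|\Gamma z\|\ge\Big(\frac{r2^{-q}}{4eq}\Big)^{1/2}\|z\|\ge\frac{\sqrt r}{3\cdot2^q}\|z\|. \tag{9}$$

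Generate in advance the noise for every bucket and every $q$. This defines at most $n$ candidates $\hat x$, all independent of $H$. By (F1), (F2) and $\mathbb E4^{q_b}\le e^3$, the following hold with probability $1-O(1/n)$:

- every $q_b$ is at most $r/4$;
- every Stage 2 noise vector has norm at most $\frac32\sqrt r$;
- every candidate satisfies $\frac23\sqrt r\,\|\hat x-x_b\|\le\|H(\hat x-x_b)\|\le\frac32\sqrt r\,\|\hat x-x_b\|$.

An accepted candidate then has $10\|\hat x-x_b\|\le9/2$, so thresholding at $1/2$ gives the support of $x_b$. Any candidate with error at most $1/15$ is accepted.

If $q=q_b\ge1$, the least-squares property gives $135\cdot2^q\|\Gamma(\hat x-x_b)\|\le3\sqrt r$. By (9), the error is at most $1/15$. If $q_b=0$, the first candidate is exact. ∎

### C. Proof of Lemma 3

Give the first $m_0=\lceil c_0kL\rceil$ rows weight $\sqrt{\gamma L/m_0}$. By (F2) and (F5), with probability $1-o(1)$ they yield an estimate $\hat x$ whose error $z=x-\hat x$ satisfies $\|z\|^2=O(k/\gamma)$.

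Give the next $m_1=\lceil C_1kL\rceil$ rows, forming a matrix $Z$, weight $\sqrt{\rho_1/m_1}$. With $y$ their observations, set
$$\tilde x=\hat x+(\rho_1m_1)^{-1/2}Z^T\big(y-\sqrt{\rho_1/m_1}\,Z\hat x\big).$$
Let $\nu_i=\|Ze_i\|^2/m_1$. Given $\hat x$ and $Ze_i$, the error $\tilde x_i-x_i$ is Gaussian, with mean $(\nu_i-1)z_i$ and variance at most $\nu_i(1/\rho_1+\|z\|^2/m_1)$.

By (F3), $\max_i|\nu_i-1|=O(\sqrt{L/m_1})$ with probability $1-o(1)$. Let $\Omega$ be the event that this bound and the bound on $\|z\|$ hold. For $C_1$ large in terms of $\gamma$, the bounds on $\nu_i$ and $\|z\|$ make the mean at most $\gamma$ in magnitude and the variance at most $(1+\gamma)^2/\rho_1$. The Gaussian tail bound finishes the proof. ∎

### D. Proof of Lemma 4

For a fixed family, the $d\times p$ matrix $Z$ with columns $g_{\mathcal J_i}/\sqrt j$ is standard Gaussian. By (F3), the matrices whose singular values are all within $2\sqrt d$ of $\sqrt p$ have measure at least $1/2$. By (F4), some such matrix $Z_0$ satisfies $\|Z-Z_0\|_F\le2\sqrt{pjL}$, except with probability $n^{-2pj}$.

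There are at most $n^{pj}$ families for each $j$, so with probability $1-o(1)$ this holds for all of them. Then, for every $Q\succeq0$,
$$\Big|\|Q^{1/2}Z\|_F-\sqrt{p\operatorname{tr}Q}\Big|\le2\sqrt{d\operatorname{tr}Q}+2\sqrt{pjL\|Q\|}.$$
Divide by $\sqrt p$. ∎

### E. Proof of Lemma 5

The predictor is online ridge regression, as in [18], applied to modified features. For $\lambda>0$ define
$$Q_t=\int_0^tu_su_s^T\,ds,\qquad C_t=I-(I+\lambda Q_t)^{-1},\qquad f_t=C_tu_t,$$
$$\Phi_t=\int_0^tf_sf_s^T\,ds,\qquad\Sigma_t=(I+\lambda\Phi_t)^{-1},\qquad\phi(t,s)=\lambda f_t^T\Sigma_tf_s.$$
The stated regularity holds because $u$ is bounded and piecewise constant.

*Bounds on $v$.* Fix $z\in\mathbb R^d$ and let $h_t=\int_0^tf_s\langle u_s,z\rangle\,ds$. The derivative of $\lambda h_t^T\Sigma_th_t$ is $\langle u_t,z\rangle^2-\langle v_t,z\rangle^2$. Hence
$$\|\langle v,z\rangle\|_*^2=z^TQ_mz-\lambda h_m^T\Sigma_mh_m=\min_{z'}\Big\{\|\langle u,z\rangle-\langle f,z'\rangle\|_*^2+\frac{\|z'\|^2}\lambda\Big\}.$$
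Taking $z'=0$ and summing over an orthonormal basis gives $\|v\|_*^2\le\tau$. Taking $z'=z$ gives the bound $2\|z\|^2/\lambda$, because
$$(u_t-f_t)(u_t-f_t)^T=-\lambda^{-1}\tfrac d{dt}(I+\lambda Q_t)^{-1}.$$

*Bound on $\xi$.* Now let $h_t=\int_0^tf_s\,dW_s$. Itô's formula gives
$$d(\lambda h_t^T\Sigma_th_t)=2\xi_t\,dW_t-\xi_t^2\,dt+d\log\det(I+\lambda\Phi_t).$$
Thus $\mathbb E\|\xi\|_*^2\le\mathbb E\log\det(I+\lambda\Phi_m)$.

Put $\kappa=\gamma^7/16$. Let $N_\lambda$ count the eigenvalues of $Q_m$ above $\kappa/\lambda$, and let $\Pi$ project onto the span of the other eigenvectors. Since $C_t^2\preceq C_t\preceq\lambda Q_m$, we have $\|\Pi C_t\|^2\le\kappa$, and so $\operatorname{tr}(\Pi\Phi_m)\le\kappa\tau$.

The eigenvalues of $\Phi_m$ other than the largest $N_\lambda$ therefore sum to at most $\kappa\tau$. Also $\operatorname{tr}\Phi_m\le\tau$. From $\log(1+a)\le\min\{\sqrt a,a\}$ we get
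$$\log\det(I+\lambda\Phi_m)\le\sqrt{N_\lambda\lambda\tau}+\kappa\lambda\tau.$$

Summed over powers of two, $\sum_\lambda N_\lambda/\lambda\le2\operatorname{tr}Q_m/\kappa\le2\tau/\kappa$. So among the first $\lceil2/\kappa^3\rceil$ powers of two starting at $\gamma^{-6}$, one has $\mathbb EN_\lambda\le\kappa^2\lambda\tau$. For that value, $\mathbb E\|\xi\|_*^2\le2\kappa\lambda\tau\le\gamma^7\lambda L$. ∎

### F. Proof of Lemma 6

*Part 1.* Divide $[0,m]$ by at most $\tau+2$ grid points into pieces with $\|v\|_I^2\le1$. Consider a set of size $j$ flagged through (5). After division by $\sqrt j$, its deviation has magnitude $3\sqrt{jL/\lambda}$.

If the deviation is positive, enlarge its interval to the nearest grid points. If it is negative, shrink the interval to the nearest grid points. The deviation keeps its sign and loses at most $\sqrt2$ in magnitude.

Suppose $p$ flagged sets shared a size, a sign and a grid interval $I$. Lemma 4 with $Q=\int_Iv_tv_t^T\,dt$ would give
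$$3\sqrt{jL/\lambda}-\sqrt2\le2\sqrt8+2\sqrt{2jL/\lambda}.$$
This is false for large $n$, because $\lambda$ is bounded. Hence $|\mathcal D|\le k+2q^2(\tau+2)^2p\le dL^4$.

*Part 2.* Note that $\omega\le3\gamma^2\sqrt L$. The first bound is (5) for a singleton. For the second, apply (5) to $\{i\}$, $\{j\}$ and $\{i,j\}$ on $I=[0,\min(T_i,T_j)]$, and use
$$2\int\beta_i\beta_j\,dt=\|\beta_i+\beta_j\|_I^2-\|\beta_i\|_I^2-\|\beta_j\|_I^2.$$

*Part 3.* Order $\mathcal J$ by decreasing $T_j$. At time $t$, the indices with $t\le T_j$ are the first $\nu(t)$, where $\nu$ is non-increasing. Let $h=\gamma^2q$, which is a power of two and at least one. Split these indices into a head of length $h\lfloor\nu(t)/h\rfloor$, followed by consecutive blocks whose lengths are decreasing powers of two below $h$.

The head is a fixed non-empty set on each of at most $\gamma^{-2}$ intervals, and is empty elsewhere. By (5) and Minkowski's inequality, its contribution to $\sum_j\beta_j$ has norm at most
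$$\|\sqrt\nu\,v\|_*+\gamma^{-1}q\omega=\|\sqrt\nu\,v\|_*+3\gamma\sqrt{qL}.$$
The block of length $l$ is determined by $\lfloor\nu(t)/l\rfloor$, so it occupies at most $q/l$ intervals. Its contribution has norm at most $\sqrt{l\tau}+\sqrt{ql}\,\omega=O(\sqrt{lL})$. Summing over the powers of two $l<h$ gives $O(\gamma\sqrt{qL})$.

Finally, $\|\sqrt\nu\,v\|_*^2=\sum_{j\in\mathcal J}\|v\|^2_{[0,T_j]}$. This is at most $q\tau$, and by (5) for singletons it is also at most $\sum_{j\in\mathcal J}\|\beta_j\|_*^2+O(\gamma^2qL)$. Adding the contributions and squaring proves the claim. ∎

### G. Proof of Lemma 7

Put $\psi_j=-\theta\beta_j$. Since $\theta^2L\le\eta^{-1}\log k$, Lemma 6 gives
$$\|\psi_j\|_*^2\le(2-2\varepsilon+O(\gamma^2))\log k,\qquad\int\psi_i\psi_j\,dt\le O(\gamma^2)\log k\quad(i\ne j). \tag{10}$$
We construct $\pi$ by stochastic localization [19], driven by the measurement noise. Condition on $\mathcal S$ and solve
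$$d\pi_j=\pi_j(\psi_j-\bar\psi)\,dW,\qquad\bar\psi=\sum_{j\in\mathcal S}\pi_j\psi_j,\qquad\pi_j(0)=1/k.$$
The $\psi_j$ are bounded and predictable, so the solution exists, stays a probability vector, and is a martingale. Freeze it at the first time $\zeta$ when $\int_0^\zeta\bar\psi^2dt=\gamma\log k$, with $\zeta=m$ if this never occurs. Its final value is
$$\pi_j=\frac1k\exp\Big(\int_0^\zeta(\psi_j-\bar\psi)\,dW-\frac12\int_0^\zeta(\psi_j-\bar\psi)^2dt\Big).$$

Let $a=\varepsilon/2$. For small $\gamma$, the last integral is at most $2(1-a)\log k$. Hence
$$\mathbb E\sum_j\pi_j^2\le\mathbb E\sum_j\pi_j^{1+a}\le k^{-a}k^{a(1+a)(1-a)}=k^{-a^3}=o(1).$$

By the martingale property, $\bar\psi(t)$ is the conditional expectation of $\sum_j\pi_j(m)\psi_j(t)$ given the history up to time $t$. Jensen's inequality and (10) give
$$\mathbb E\int_0^\zeta\bar\psi^2dt\le\mathbb E\Big\|\sum_j\pi_j(m)\psi_j\Big\|_*^2\le(O(\gamma^2)+o(1))\log k.$$
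So $\zeta=m$ with probability $1-O(\gamma)-o(1)$. On that event,
$$\log\frac{k\pi_j}{\Lambda_j}\le\int_0^\zeta\psi_j\bar\psi\,dt-\int_0^\zeta\bar\psi\,dW.$$
The first term is $O(\sqrt\gamma)\log k$ by the Cauchy–Schwarz inequality. The second does not depend on $j$ and has variance at most $\gamma\log k$. It is therefore at most $\sqrt\gamma\log k$ in magnitude, except with probability $1/\log k$. ∎
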